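# The smallest constants in bootstrap penalization for classification

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the selection of a classifier by minimizing the empirical error plus a multiple of a global bootstrap complexity. Fromont (2007) proved an oracle inequality for this method. For Efron's bootstrap her multiplier tends to $e$, and she suggested that the right value is close to 1. We prove that every multiplier above 1 gives an oracle inequality with leading constant one, for all distributions and all models, once a term proportional to the empirical Vapnik-Chervonenkis dimension divided by $n$ is added. This term has no logarithmic factor and cannot be omitted. For general i.i.d. weights we determine the exact threshold, which depends on their Laplace transform. We also show that without a dimension term, and for any exchangeable weights, Fromont's multiplier can be halved but not reduced further, and we find the exact cost in the leading constant. The main tool is a comparison inequality for suprema over Vapnik-Chervonenkis classes that remains valid where Gaussian approximation fails.

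**Keywords** Model selection · Classification · Bootstrap penalty · Minimal penalty · Oracle inequality · Comparison inequality

## 1 Introduction

Consider a pair $(X,Y)$ with unknown law $P$ on $\mathcal X\times\{0,1\}$, and a sample $\xi$ of $n$ independent copies $\xi_i=(X_i,Y_i)$, with empirical measure $P_n$. To a classifier $t:\mathcal X\to\{0,1\}$ we attach the function $f_t(x,y)=\mathbb I_{t(x)\ne y}$, the error $L(t)=Pf_t$ and the empirical error $\gamma_n(t)=P_nf_t$. The *Bayes classifier* $s$ minimizes $L$, and we write $l(s,t)=L(t)-L(s)$.

On average, the smallest empirical error over a class $S$ understates the error of its minimizer by at most
$$Z(S)=\mathbb E\Big[\sup_{t\in S}\big(L(t)-\gamma_n(t)\big)\Big].$$
An estimate of $Z(S)$ can therefore serve as a penalty for choosing among several classes. Koltchinskii (2001) and Bartlett et al. (2002) used Rademacher averages for this purpose. Fromont (2007) used the *bootstrap complexity*
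$$\hat B(S)=\mathbb E\Big[\sup_{t\in S}\frac1n\sum_{i=1}^n(1-W_{n,i})f_t(\xi_i)\,\Big|\,\xi\Big],$$
where the weights $W_{n,i}$ are exchangeable, nonnegative, independent of $\xi$, and sum to $n$. Put $\omega_n=\mathbb E[(W_{n,1}-1)_+]$. Given models $S_m$ and numbers $x_m\ge0$ with $\sum_me^{-x_m}<\infty$, her Theorem 3 provides an oracle inequality with leading constant one for
$$\mathrm{pen}(m)=\frac{\hat B(S_m)}{\omega_n}+3\sqrt{\frac{x_m}{2n}}.\tag{1}$$

For Efron's weights, $1/\omega_n$ tends to $e$. The limit theorems of Giné and Zinn (1990) and Præstgaard and Wellner (1993) point instead to the multiplier 1. Fromont used this value in her experiments and proposed it in Comment (iii) on her theorem. In the same way, Lozano (2000) ran Rademacher penalization with the multiplier 1 in place of the theoretical value 2.

Later work has explained part of this gap. Arlot (2007) showed that the inequality $Z(S)\le\mathbb E[\hat B(S)]/\omega_n$ is tight in general, and that a factor 2 can be gained under a symmetry assumption. Arlot et al. (2010) calibrated resampling for Gaussian and symmetric observations. Han and Wellner (2019) proved sharp multiplier inequalities up to constants. Maillard and Saumard (2026) sharpened the concentration of $\hat B(S)$ around its mean.

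Another route is Gaussian approximation. For a class of Vapnik-Chervonenkis (VC) dimension $V$, the couplings of Chernozhukov et al. (2016) have an error of order $(V\log n/n)^{2/3}$ on our scale. For sharper approximations of maxima, see Deng and Zhang (2020), Chernozhukov et al. (2026) and Lopes and Masini (2026); for expected suprema, see Sharma (2023). Approximations of this kind require the logarithm of the number of classifiers to be small compared with $nZ(S)$. This can fail even when $V$ is negligible compared with $nZ(S)$, as it does in Section 3.1.

Local penalties (Koltchinskii, 2006; Arlot, 2009; Arlot and Bartlett, 2011) pursue a different goal, namely adaptation to the noise. They do not determine the constants in (1).

We determine these constants here. For Efron's bootstrap and any $\varepsilon>0$, the penalty (1) can be replaced by
$$(1+\varepsilon)\hat B(S_m)+\sqrt{\frac{x_m}{2n}}+\kappa(\varepsilon)\frac{\hat V_m+x_m}{n},$$
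where $\hat V_m$ is the VC dimension of $S_m$ on the sample. Neither of the first two coefficients can be taken below 1. For other weights the threshold is given by an explicit formula. Weights with the same variance can have different thresholds, so matching covariances cannot give the result.

Section 2 states the oracle inequalities, and Section 3 gives three examples that prove their optimality. Section 4 contains the comparison and exponential inequalities, from which the oracle inequalities are deduced in Section 5. Section 6 discusses what remains open. Two elementary lemmas are proved in the Appendix.

## 2 Model selection

Let $\{S_m,\ m\in\mathcal M\}$ be a countable collection of nonempty countable classes of measurable classifiers. Let $x_m\ge0$ satisfy $\sum_me^{-x_m}\le\Sigma$. Given a penalty and a tolerance $\rho_n\ge0$, we consider any measurable choice of $\hat m$ and $\tilde s\in S_{\hat m}$ such that
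$$\gamma_n(\tilde s)+\mathrm{pen}(\hat m)\le\gamma_n(t)+\mathrm{pen}(m)+\rho_n\quad\text{for all }m\in\mathcal M,\ t\in S_m.\tag{2}$$
Fromont's approximate minimum penalized contrast estimator satisfies (2). We compare its risk with
$$\mathcal O(\mathrm{pen})=\inf_{m\in\mathcal M}\Big\{\inf_{t\in S_m}l(s,t)+\mathbb E[\mathrm{pen}(m)]\Big\}.$$
We write $Z_m=Z(S_m)$ and $\hat B_m=\hat B(S_m)$. The *empirical VC dimension* $\hat V_m$ is the largest cardinality of a subset of $\{X_1,\dots,X_n\}$ shattered by $S_m$.

The weights are always exchangeable, nonnegative and independent of $\xi$, with $\omega_n>0$. We relax the constraint on their sum to $\mathbb E[W_{n,1}]=1$, so that Rademacher penalties are included.

### 2.1 Bootstrap penalization with the smallest multiplier

We use the following assumption.

**(H)** There is a centered variable $U\ge-1$ with variance $\sigma^2\in(0,\infty)$, and there are i.i.d. copies $U_1,\dots,U_n$ of $U$, such that $(W_{n,i},U_i)_{i\le n}$ is independent of $\xi$ and
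$$\mathbb E\Big[\sum_{i=1}^n|W_{n,i}-1-U_i|\Big]\le\sigma\sqrt n.$$

It holds in the following cases.

- *Efron's bootstrap.* Here $U+1$ is Poisson with mean 1. If one makes a Poisson number $N$ of draws, with mean $n$, instead of $n$ draws, the sum in (H) equals $|N-n|$.
- *I.i.d. weighted bootstrap.* Here $W_{n,i}=G_i/\bar G_n$, where the $G_i$ are i.i.d. and positive with finite nonzero variance. With $U_i=G_i/\mathbb E[G_1]-1$, the sum equals $|\sum_iU_i|$.
- *Rademacher weights.* Here $W_{n,i}=1+U_i$, where the $U_i$ are independent uniform signs.

Under (H), the variable
$$F_m=\mathbb E\Big[\sup_{t\in S_m}\sum_{i=1}^n(-U_i)f_t(\xi_i)\,\Big|\,\xi\Big]\quad\text{satisfies}\quad|n\hat B_m-F_m|\le\sigma\sqrt n.\tag{3}$$

Let $\psi(z)=e^z-1-z$, and define
$$c^*=\inf\big\{c>0:\ \mathbb E[\psi(c\lambda U)]\ge\psi(\lambda)\text{ for all }\lambda\in\mathbb R\big\}.\tag{4}$$
By convexity, $\psi(\theta z)\ge\theta\psi(z)\ge0$ for $\theta\ge1$. Every $c>c^*$ therefore satisfies the condition in (4).

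**Lemma 1.** *One has $1/\sigma\le c^*<1/\mathbb E[U_+]$. If $\mathbb E[U^3]=\sigma^3$, then $c^*=1/\sigma$. The converse holds when the Laplace transform of $U$ is finite near zero.*

**Theorem 1.** *Assume (H) and let $c>c^*$. There is a constant $\kappa$, depending only on $c$ and the law of $U$, with the following property. For every $n$, every $P$ and every collection of models, if*
$$\mathrm{pen}(m)\ge c\hat B_m+\sqrt{\frac{x_m}{2n}}+\kappa\frac{\hat V_m+x_m}{n}\quad\text{for all }m,\tag{5}$$
*then*
$$\mathbb E[l(s,\tilde s)]\le\mathcal O(\mathrm{pen})+\frac\Sigma2\sqrt{\frac{\pi}{2n}}+\frac{c\sigma}{\sqrt n}+\frac{\kappa\Sigma}{n}+\rho_n.$$
*For Efron's bootstrap, this holds for every $c>1$.*

*Comments:*

(i) Under (H), $1/\omega_n$ tends to $1/\mathbb E[U_+]$. By Lemma 1, this limit is strictly improved for every law of $U$. Some values follow; decimals are numerical approximations.

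| Weights | Limit of $1/\omega_n$ | $c^*$ |
|---|---|---|
| Efron | $e$ | $1$ |
| i.i.d. Gamma(4) | $5.12$ | $2$ |
| i.i.d. exponential | $e$ | $1.04$ |
| Rademacher | $2$ | $1.19$ |

The unit skewness condition $\mathbb E[U^3]=\sigma^3$ is familiar from the second-order theory of the bootstrap (Weng, 1989; Mammen, 1993). Here it decides a first-order constant.

(ii) When $\hat B_m$ is of order $(\hat V_m/n)^{1/2}$, the dimension term is negligible as soon as $\hat V_m=o(n)$. It is never of larger order than $\hat B_m+n^{-1/2}$, because restricting (3) to a shattered set gives $F_m\ge\mathbb E[U_+]\hat V_m$ by Jensen's inequality.

(iii) Suppose that $S_m$ has VC dimension $V_m\ge1$. Symmetrize the $U_i$, condition on their absolute values, and apply Dudley's bound with Haussler's (1995) entropy estimate. This standard argument gives $\mathbb E[F_m]\le C\sigma\sqrt{nV_m}$. The expectation of the right side of (5) is then at most of order $\sqrt{(V_m+x_m)/n}$ for $x_m\le n$. So Fromont's minimax conclusion is preserved, with only a finite variance for the weights and without her term $V_m\log^2n/n$.

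### 2.2 Penalties without a dimension term

We now drop (H) and ask how far the multiplier in (1) can be reduced when nothing is added. Let $\eta(x)=\mathbb P[Y\ne s(X)\mid X=x]\le1/2$, so that $l(s,t)=\mathbb E[(1-2\eta(X))\mathbb I_{t(X)\ne s(X)}]$. For $\alpha\in[1/2,1]$, set
$$l_\alpha(s,t)=\mathbb E\big[\min\{1-2\eta(X),\ \alpha-\eta(X)\}\,\mathbb I_{t(X)\ne s(X)}\big].$$
This is the excess risk when the conditional error probability of $t$ is truncated at $\alpha$. We have $l_1=l$. Since $\alpha-\eta\ge\alpha(1-2\eta)$, we also have $l_\alpha\ge\alpha l$.

**Theorem 2.** *Let $\alpha\in[1/2,1]$. For any weights, if*
$$\mathrm{pen}(m)\ge\frac{\alpha}{\omega_n}\hat B_m+(1+2\alpha)\sqrt{\frac{x_m}{2n}}\quad\text{for all }m,$$
*then*
$$\alpha\,\mathbb E[l(s,\tilde s)]\le\mathbb E[l_\alpha(s,\tilde s)]\le\mathcal O(\mathrm{pen})+(1+2\alpha)\frac\Sigma2\sqrt{\frac\pi{2n}}+\frac{1-\alpha}{4\sqrt n}+\rho_n.$$

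*Comments:*

(i) The case $\alpha=1$ is Fromont's oracle inequality.

(ii) For $\alpha=1/2$ the multiplier is $1/\mathbb E[|W_{n,1}-1|]$. This is the value that Arlot (2007) obtained under a symmetry assumption, and no such assumption is made here. In particular, Rademacher penalization with the multiplier 1 always satisfies an oracle inequality, with leading constant 2.

(iii) If $\eta(X)\ge1-\alpha$ almost surely, then $l_\alpha=l$ and the leading constant stays equal to one. For the distributions in Fromont's experiments, $\alpha=0.6$ suffices.

## 3 Study of three examples

We say that a penalty *fails with factor $A$* if there is a sequence of problems with $n\to\infty$, finite collections, $\Sigma\le2$ and $\rho_n=0$, along which
$$\liminf\big(\mathbb E[l(s,\tilde s)]-A\,\mathcal O(\mathrm{pen})\big)>0.$$
No remainder tending to zero can then yield an oracle inequality with leading constant $A$.

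**Theorem 3.** *(a) Assume that (H) holds for every $n$ with the same $U$. Let $c>0$ and $b,\kappa\ge0$. If $c<c^*$ or $b<1$, the penalty*
$$c\hat B_m+b\sqrt{x_m/(2n)}+\kappa(\hat V_m+x_m)/n$$
*fails with factor 1.*

*(b) Consider any weights, any $b\ge0$, and nonnegative sequences $\alpha_n\to\alpha$ and $\kappa_n\to0$. The penalty*
$$\alpha_n\hat B_m/\omega_n+b\sqrt{x_m/(2n)}+\kappa_n\hat V_m/n$$
*fails with every factor $A>0$ if $\alpha<1/2$. It fails with every factor $A\in(0,1/\alpha)$ if $1/2\le\alpha<1$.*

Part (b) shows that the range of $\alpha$ and the leading constant in Theorem 2 are exact. It also shows that the dimension term in Theorem 1 is needed whenever $c<1/\mathbb E[U_+]$.

The proof occupies the rest of this section. Write $\mathrm{crit}(m)=\min_{S_m}\gamma_n+\mathrm{pen}(m)$. In each example $s=0$, and one model is a singleton $S_0=\{t_0\}$ with $x_0=0$. Its penalty is zero. Hence $\mathcal O(\mathrm{pen})\le l(s,t_0)$, and $\mathrm{crit}(0)-L(t_0)\to0$ in probability.

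### 3.1 A sparse model

Suppose that $c<c^*$. There is $\lambda\ne0$ with $\psi_U:=\mathbb E[\psi(c\lambda U)]<\psi(\lambda)$. Put
$$I=\lambda\psi'(\lambda)-\psi(\lambda)>0,\qquad\varepsilon=(\psi(\lambda)-\psi_U)/4.$$
For an integer $d\ge1$, let $M=\lceil e^{d(I+\varepsilon)}\rceil$, and let $\Pi_1,\dots,\Pi_M$ be independent Poisson variables with mean $d$. The lower bound in Cramér's theorem gives, as $d\to\infty$,
$$\mathbb P\big[\lambda(\Pi_1-d)>d(I+\psi(\lambda)-\varepsilon)\big]\ge e^{-d(I+o(1))}.$$
So $\max_j\lambda(\Pi_j-d)$ exceeds this level with probability tending to one. Its negative part has mean at most $|\lambda|\sqrt d$. On the other hand,
$$\log M+d\psi_U=d(I+\psi(\lambda)-3\varepsilon)+o(d).$$
We can therefore fix $d$ such that
$$\mathbb E\big[\max_j\lambda(\Pi_j-d)\big]\ge\log M+d\psi_U+|\lambda|(\kappa+2).\tag{6}$$

Let $n=JMd$ with $J\to\infty$. Take $Y=0$, and $X$ uniform on an array with $J$ rows and $M$ columns. If $\lambda<0$, let $S_1$ consist of the indicators of the sets having exactly one point in each row. If $\lambda>0$, take the indicators of their complements. Set $x_1=0$. Then $\hat V_1\le J$, and all members of $S_1$ have the same error $L_1\ge1/M$.

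Let $N_j$ be the number of observations at the point $(1,j)$. Optimizing row by row gives
$$n|\lambda|\big(L_1-\mathbb E[\min_{S_1}\gamma_n]\big)=J\,\mathbb E\big[\max_j\lambda(N_j-d)\big].$$
The vector $(N_j)$ converges in law to $(\Pi_j)$ and has bounded second moments. So the last expectation tends to the left side of (6). Similarly,
$$c|\lambda|\,\mathbb E[F_1]=J\,\mathbb E\Big[\max_jc\lambda\sum_iU_i\mathbb I_{X_i=(1,j)}\Big]\le J\log\Big(M\Big(1+\frac{d\psi_U}{n}\Big)^n\Big)\le J(\log M+d\psi_U).$$
By (3) and (6), $\limsup\mathbb E[\mathrm{crit}(1)]\le L_1-2/(Md)$.

Changing one observation changes $\mathrm{crit}(1)$ by $O(1/n)$, so its variance tends to zero. Choose $t_0$ with $L(t_0)\to L_1-1/(Md)$. Then $S_1$ is selected with probability tending to one, and the risk exceeds $\mathcal O(\mathrm{pen})$ by at least $1/(Md)-o(1)$.

### 3.2 Many singletons

Suppose that $b<b'<1$. Take $Y=0$, and $X$ uniform on $\{0,1\}^M$ with $M=\lceil e^{\varepsilon n}\rceil$. For $1\le m\le M$, let $S_m$ contain only the $m$th coordinate function, and set $x_m=\log M$. These classifiers have error $1/2$ and independent empirical errors, and $\hat B_m=\hat V_m=0$.

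Put $u=b'\sqrt{\varepsilon/2}$. The Cramér rate of a fair coin at $1/2-u$ is $2u^2+O(u^4)$. For small $\varepsilon$ this is less than $\varepsilon$, and
$$\Delta:=u-b\sqrt{\varepsilon/2}-\kappa\varepsilon>0.$$
With probability tending to one, $\min_{m\ge1}\mathrm{crit}(m)\le1/2-\Delta+o(1)$. Choosing $t_0$ with $L(t_0)\to1/2-\Delta/2$ completes the proof of (a).

### 3.3 An interpolating model

Let $X$ be uniform on $n^3$ points, and let $Y$ be an independent Bernoulli variable with mean $\eta<1/2$. Let $S_1$ consist of the classifiers that vanish at no more than $n$ points, and set $x_1=0$. Every $t\in S_1$ satisfies $l(s,t)\ge(1-2\eta)(1-n^{-2})$.

With probability at least $1-1/n$ the $X_i$ are distinct, and then $\min_{S_1}\gamma_n=0$. Since $\hat B_1\le\omega_n$ and $\hat V_1\le n$, we get $\mathrm{crit}(1)\le\alpha+o(1)$ on this event.

If $\alpha<1/2$, take $\eta\in(\alpha,1/2)$ and $t_0=s$. Then $\mathcal O(\mathrm{pen})=0$, while the risk tends to $1-2\eta$.

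If $1/2\le\alpha<1$, take $\eta=0$ and $L(t_0)\to\alpha'$, where $\alpha<\alpha'<\min(1,1/A)$. Then $\limsup\mathcal O(\mathrm{pen})\le\alpha'$, while the risk tends to 1. This proves (b). □

## 4 Comparison and exponential inequalities

We use three known results.

- *Sauer (1972).* If $T\subset\{0,1\}^N$ has VC dimension at most $V$, where $1\le V\le N$, then $|T|\le(eN/V)^V$.
- *McDiarmid (1989).* Let $G$ be a function of $n$ independent variables that changes by at most $b/n$ when one of them changes. Then $\mathbb P[G>\mathbb E[G]+b\sqrt{x/(2n)}]\le e^{-x}$.
- *Boucheron et al. (2000).* A nonnegative function $G$ of independent variables is *self-bounding* if there are functions $G^{(i)}$, not depending on the $i$th variable, with $0\le G-G^{(i)}\le1$ and $\sum_i(G-G^{(i)})\le G$. In this case $\mathbb P[G<\mathbb E[G]-\sqrt{2x\mathbb E[G]}]\le e^{-x}$.

### 4.1 A comparison inequality for VC classes

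For a nonempty set $T\subset\{0,1\}^N$ and a centered variable $a$ with i.i.d. copies $a_i$, write
$$w_a(T)=\mathbb E\Big[\max_{t\in T}\sum_{i=1}^Na_it_i\Big]\ge0.$$
If $b$ dominates $a$ in the convex order, then $w_a\le w_b$. The next theorem shows that, up to an error proportional to the VC dimension, it is almost enough to compare Laplace transforms.

**Theorem 4.** *Let $a$ and $b$ be bounded centered variables, with $a$ taking exactly two values. Assume that $\mathbb E[e^{\lambda a}]\le\mathbb E[e^{\lambda b}]$ for all real $\lambda$. For every $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$ and the two laws, such that*
$$(1-\varepsilon)w_a(T)\le w_b(T)+CV$$
*for every $N$ and every nonempty $T\subset\{0,1\}^N$ of VC dimension $V$.*

The proof replaces the maximum by a soft maximum and interpolates between the two laws, as in universality arguments for spin glasses (Carmona and Hu, 2006). Two lemmas keep $\log|T|$ out of the bound.

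If $V=0$, then $T$ is a singleton and there is nothing to prove. We assume $V\ge1$. After rescaling both variables, we also assume $a=\delta-p$, where $\delta$ is Bernoulli with mean $p\in(0,1)$.

• *The entropy of the maximizer*

Fix an order on $T$. Let $\hat t$ be the first maximizer of $\sum_ia_it_i$, and let $q$ be its law. The information carried by a selected hypothesis is a standard tool in generalization bounds (see Steinke and Zakynthinou, 2020). We need an inequality in the reverse direction.

**Lemma 2.** *The Shannon entropy of $\hat t$ satisfies $H(\hat t)\le w_a(T)/(p(1-p))$.*

**Proof:** Let $a_{-i}$ denote all coordinates except the $i$th. By the chain rule for mutual information and independence,
$$H(\hat t)=\sum_iI\big(a_i;(\hat t,a_1,\dots,a_{i-1})\big)\le\sum_iI\big(a_i;(\hat t,a_{-i})\big)=\sum_iH(\hat t\mid a_{-i}).$$
Given $a_{-i}$, let $t^+$ and $t^-$ be the values of $\hat t$ for $a_i=1-p$ and $a_i=-p$. Adding their optimality inequalities gives $t_i^+\ge t_i^-$.

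If $t_i^+=t_i^-$, both are the first maximizer over $\{t\in T:t_i=t_i^+\}$. On this set the two objectives differ by a constant, so $t^+=t^-$. Hence
$$H(\hat t\mid a_{-i})\le(\log2)\,\mathbb E[t_i^+-t_i^-].$$
Also $\mathbb E[a_i\hat t_i]=p(1-p)\mathbb E[t_i^+-t_i^-]$. Summing over $i$ gives the result. □

Set $\beta=4/(\varepsilon p(1-p))$. For $h\in\mathbb R^N$, define
$$\Phi(h)=\frac1\beta\log\sum_tq_te^{\beta\langle h,t\rangle},\qquad\pi_h(t)=q_te^{\beta\langle h,t\rangle-\beta\Phi(h)},$$
where sums run over the support of $q$. For each $t$ in this support,
$$\langle h,t\rangle+\beta^{-1}\log q_t\le\Phi(h)\le\max_{u\in T}\langle h,u\rangle.$$
Taking $t=\hat t$ and using Lemma 2, we obtain
$$\mathbb E[\Phi(a_1,\dots,a_N)]\ge(1-\varepsilon/4)w_a(T),\qquad\mathbb E[\Phi(b_1,\dots,b_N)]\le w_b(T).\tag{7}$$

• *The coordinates where two points disagree*

The next lemma compares a tilted measure with a product measure. The principle that Gibbs measures of low complexity are close to mixtures of products comes from Chatterjee and Dembo (2016), Eldan (2018) and Austin (2019). In our case concavity gives a direct proof.

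**Lemma 3.** *Let $h$ have i.i.d. coordinates with law $\mu$ on $[-r,r]$. Let $k$ be a bounded measurable function with $\int k(y)e^{\lambda y}\mu(dy)\ge0$ for all real $\lambda$. For $t,t'$ in the support of $q$, put $A=\{i:t_i\ne t'_i\}$ and $G(h)=\pi_h(t)\pi_h(t')$. Then*
$$\mathbb E\Big[G(h)\sum_{i\in A}k(h_i)\Big]\ge-\|k\|_\infty\sqrt{8\beta r}\;|A|^{7/8}V^{1/8}\;\mathbb E[G(h)].$$

**Proof:** We may assume that $A$ is nonempty. Condition on the coordinates outside $A$, and regard $G$ and $\Phi$ as functions on $\mathbb R^A$. The function $\log G$ is an affine function minus $2\beta\Phi$, so it is concave. Its partial derivatives $\beta(1-2\partial_i\Phi)$ lie in $[-\beta,\beta]$.

For $\lambda\in[-\beta,\beta]^A$, let $\nu_\lambda$ be the product probability proportional to $e^{\langle\lambda,h\rangle}\mu^{\otimes A}(dh)$, and let $z_\lambda$ be its mean. By Brouwer's theorem, there is $\lambda$ with $\lambda=\nabla\log G(z_\lambda)$. Fix it, and write $\nu=\nu_\lambda$ and $z=z_\lambda$. By concavity,
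$$R(h):=\log G(z)+\langle\lambda,h-z\rangle-\log G(h)\ge0.$$
Let $Q$ be the probability proportional to $G\,\mu^{\otimes A}$. Jensen's inequality gives
$$\frac{dQ}{d\nu}=\frac{e^{-R}}{\mathbb E_\nu[e^{-R}]}\le e^{\mathbb E_\nu[R]}.$$

Let $T_A$ be the projection of $T$ on $A$. We have $\log|T_A|\le2\sqrt{|A|V}$. This is trivial if $|A|<V$, and otherwise follows from Sauer's bound and $1+\log x\le2\sqrt x$. Hoeffding's lemma and the maximal inequality for subgaussian variables then give
$$\begin{aligned}\mathbb E_\nu[R]=2\beta\,\mathbb E_\nu[\Phi(h)-\Phi(z)]&\le2\beta\,\mathbb E_\nu\Big[\max_{u\in T_A}\langle h-z,u\rangle\Big]\\&\le2\beta r\sqrt{2|A|\log|T_A|}\le4\beta r|A|^{3/4}V^{1/4}=:\Delta.\end{aligned}$$

Under $\nu$, the variables $k(h_i)$ are independent, and their means are nonnegative by assumption. For $\theta>0$, Jensen's inequality and Hoeffding's lemma yield
$$-\theta\,\mathbb E_Q\Big[\sum_{i\in A}k(h_i)\Big]\le\log\mathbb E_Q\Big[e^{-\theta\sum_{i\in A}k(h_i)}\Big]\le\Delta+\frac{\theta^2\|k\|_\infty^2|A|}{2}.$$
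Optimizing in $\theta$ gives $\mathbb E_Q[\sum_{i\in A}k(h_i)]\ge-\|k\|_\infty\sqrt{2|A|\Delta}$. Multiply by the normalizing constant of $Q$ and integrate over the other coordinates. □

• *Proof of Theorem 4*

Write $w=w_a(T)$. The constants $C_j$ below depend only on $\varepsilon$ and on the laws $\mu_a,\mu_b$ of $a$ and $b$. Choose $r$ with $|a|,|b|\le r$, and let $\upsilon$ be the uniform law on $[-r,r]$. Let $\mathcal K$ be the convex hull of $\mu_a,\mu_b,\upsilon$. Its elements are centered, and their variances are at least some $v>0$.

Let $\phi_i(y)$ be the value of $\Phi(h)$ when $h_i$ is replaced by $y$. Then
$$\phi_i'(h_i)=\sum_t\pi_h(t)t_i,\qquad\phi_i''=\beta\phi_i'(1-\phi_i'),\qquad|\phi_i'''|\le\beta\phi_i''.$$
For $\mu\in\mathcal K$ and $h$ with law $\mu^{\otimes N}$, put
$$\Psi(\mu)=\mathbb E[\Phi(h)],\qquad D_\mu(y)=\sum_i\mathbb E[\phi_i''(y)].$$

*Step 1: a bound on $D_\mu$.* For $y,z\in[-r,r]$ we have $\phi_i''(z)\ge e^{-2\beta r}\phi_i''(y)$. Since $h_i$ is centered and independent of $\phi_i$,
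$$ve^{-2\beta r}D_\mu(y)\le\sum_i\mathbb E\big[h_i(\phi_i'(h_i)-\phi_i'(0))\big]=\mathbb E\Big[\sum_t\pi_h(t)\langle h,t\rangle\Big]\le\mathbb E\big[\max_{t\in T}\langle h,t\rangle\big].$$
The two values of $ra/\min(p,1-p)$ enclose $[-r,r]$, so this variable dominates $\mu$ in the convex order. The last expectation is thus at most $rw/\min(p,1-p)$. Hence
$$0\le D_\mu(y)\le C_1w\quad\text{for all }\mu\in\mathcal K,\ y\in[-r,r].\tag{8}$$

*Step 2: interpolation.* For $\mu_0,\mu_1\in\mathcal K$, let $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$. The two laws have the same mean, so Taylor's formula gives
$$\frac{d}{d\theta}\Psi(\mu_\theta)=\sum_i\mathbb E\Big[\int\phi_i\,d(\mu_1-\mu_0)\Big]=\int_{-r}^rK(y)D_{\mu_\theta}(y)\,dy,\tag{9}$$
where $K(y)=\int(z-y)_+\,(\mu_1-\mu_0)(dz)$ satisfies $|K|\le2r$ on $[-r,r]$.

Choose $\zeta\in(0,1)$ with $4r^2C_1\zeta\le\varepsilon/4$. From now on take
$$\mu_0=(1-\zeta)\mu_a+\zeta\upsilon,\qquad\mu_1=(1-\zeta)\mu_b+\zeta\upsilon.$$
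Applying (8) and (9) along the segments from $\mu_a$ and $\mu_b$ towards $\upsilon$, we get
$$|\Psi(\mu_0)-\Psi(\mu_a)|\le\varepsilon w/4,\qquad|\Psi(\mu_1)-\Psi(\mu_b)|\le\varepsilon w/4.\tag{10}$$

*Step 3: the segment from $\mu_0$ to $\mu_1$.* For $\lambda\ne0$, the kernel of this segment satisfies
$$\int_{-r}^rK(y)e^{\lambda y}dy=\frac{1-\zeta}{\lambda^2}\big(\mathbb E[e^{\lambda b}]-\mathbb E[e^{\lambda a}]\big)\ge0.$$
By continuity the integral is also nonnegative at $\lambda=0$. Since $\mu_\theta\ge\zeta\upsilon$, we can write $K(y)dy=k(y)\mu_\theta(dy)$ with $|k|\le4r^2/\zeta$. This function $k$ satisfies the assumption of Lemma 3.

Now use the identity
$$\phi_i''(h_i)=\frac\beta2\sum_{t,t'}\pi_h(t)\pi_h(t')\,\mathbb I_{t_i\ne t_i'}.$$
Let $A_{t,t'}=\{i:t_i\ne t_i'\}$ and $g_{t,t'}=\mathbb E[\pi_h(t)\pi_h(t')]$. By (9) and Lemma 3,
$$\frac d{d\theta}\Psi(\mu_\theta)=\sum_i\mathbb E[k(h_i)\phi_i''(h_i)]\ge-C_2V^{1/8}\sum_{t,t'}g_{t,t'}|A_{t,t'}|^{7/8}.$$
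The numbers $g_{t,t'}$ sum to one. The same identity and (8) give
$$\frac\beta2\sum_{t,t'}g_{t,t'}|A_{t,t'}|=\int D_{\mu_\theta}\,d\mu_\theta\le C_1w.$$
By the inequalities of Jensen and Young,
$$\Psi(\mu_1)-\Psi(\mu_0)\ge-C_3V^{1/8}w^{7/8}\ge-\varepsilon w/4-CV.$$
Together with (7) and (10), this proves the theorem. □

### 4.2 A bootstrap exponential inequality

To apply Theorem 4, we view the sample as a random subset of a larger one. The next lemma turns (4) into the required comparison of Laplace transforms.

**Lemma 4.** *Let $c_1>c^*$. There is a bounded variable $U'$, equal to a conditional expectation of $U$, with the following property. For all sufficiently small $p>0$, if $\delta$ is Bernoulli with mean $p$ and independent of $U'$, then*
$$\mathbb E[e^{\lambda(\delta-p)}]\le\mathbb E[e^{\lambda c_1\delta U'}]\quad\text{for all }\lambda\in\mathbb R.$$

In the rest of Section 4 we fix a model $S$, drop the index $m$, and let $f$ range over $\{f_t:t\in S\}$.

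**Proposition 1.** *Assume (H) and let $c>c^*$. There are constants $\kappa_0,\kappa>0$, depending only on $c$ and the law of $U$, such that*
$$nZ\le c\,\mathbb E[F]+\kappa_0\mathbb E[\hat V],\tag{11}$$
*and, for all $x>0$,*
$$\mathbb P\Big[Z>c\hat B+\kappa\frac{\hat V+x}{n}+\frac{c\sigma}{\sqrt n}\Big]\le e^{-x}.\tag{12}$$

**Proof:**

• *Self-bounding properties*

Both $F$ and $\hat V$ are self-bounding, by the arguments of Boucheron et al. (2000, 2003). Indeed, define $F^{(i)}$ and $\hat V^{(i)}$ by deleting the $i$th observation.

Jensen's inequality gives $F\ge F^{(i)}$. If $\hat f$ attains the supremum in (3), then
$$F-F^{(i)}\le\mathbb E[-U_i\hat f(\xi_i)\mid\xi]\le1,$$
and the middle terms sum to $F$. Deleting a point lowers $\hat V$ by at most one, and not at all if the point is outside a given largest shattered set.

Let $\bar F_j$ be the value of $\mathbb E[F]$ for a sample of size $j$. Taking expectations above gives $0\le j(\bar F_j-\bar F_{j-1})\le\bar F_j$. So $\bar F_j$ is nondecreasing and $\bar F_j/j$ is nonincreasing. In particular,
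$$\bar F_j\le\max(1,j/n)\,\bar F_n.\tag{13}$$

• *Inequality in expectation*

Choose $c_1\in(c^*,c)$ and $\varepsilon\in(0,1)$ with $c_1(1+\varepsilon)\le c(1-\varepsilon)^3$. Take $U'$ and $p\le\varepsilon$ from Lemma 4, with $1/p$ an integer.

Since $Z\le P(\sup_ff-\inf_ff)\le\mathbb E[\hat V]$, inequality (11) holds for $n\le\varepsilon^{-2}$ as soon as $\kappa_0\ge\varepsilon^{-2}$. Assume now that $n>\varepsilon^{-2}$.

Extend $\xi$ to an infinite i.i.d. sequence, and set
$$N=n/p,\qquad T=\big\{(1-f_t(\xi_i))_{i\le N}:t\in S\big\},\qquad a=\delta-p,\qquad b=c_1\delta U'.$$
Splitting the $N$ points into blocks of size $n$ shows that the VC dimension of $T$ has mean at most $\mathbb E[\hat V]/p$. The number $M=\sum_{i\le N}\delta_i$ of selected points has mean $n$, and $\mathbb E[|M-n|]\le\sqrt n\le\varepsilon n$.

As $\sum_ib_i$ is centered, Jensen's inequality and (13) give
$$\mathbb E[w_b(T)]\le c_1\mathbb E[\bar F_M]\le c_1(1+\varepsilon)\mathbb E[F].$$

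As $\sum_ia_i$ is centered, $\mathbb E[w_a(T)]=\mathbb E[\sup_f\sum_{i\le N}(p-\delta_i)f(\xi_i)]$. Integrate the unselected points inside the supremum, and relabel the selected ones. We obtain
$$\mathbb E[w_a(T)]\ge\mathbb E\Big[\sup_f\Big\{(1-p)\sum_{i\le M}(Pf-f(\xi_i))+(n-M)Pf\Big\}\Big].$$
We apply Jensen's inequality three more times. First integrate $M$ inside the supremum, which removes the last term and gives the $i$th summand the weight $\mathbb P[M\ge i]$. Next integrate the points $\xi_i$ with $i>n$. Finally average over the permutations of $\xi_1,\dots,\xi_n$. The result is
$$\mathbb E[w_a(T)]\ge(1-p)\,\mathbb E[\min(M,n)]\,Z\ge(1-\varepsilon)^2nZ.$$
Theorem 4, applied conditionally on the points, now yields
$$(1-\varepsilon)^3nZ\le c_1(1+\varepsilon)\mathbb E[F]+(C/p)\mathbb E[\hat V].$$
This proves (11).

• *Exponential bound*

Apply (11) with some $c'\in(c^*,c)$ and its constant $\kappa_0'$. Put $G=c'F+\kappa_0'\hat V$, $A=c'+\kappa_0'$ and $\theta=c'/c<1$. The variable $G/A$ is a convex combination of self-bounding functions, so it is self-bounding. With probability at least $1-e^{-x}$,
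$$G\ge\mathbb E[G]-\sqrt{2Ax\mathbb E[G]}\ge\theta\,\mathbb E[G]-\frac{Ax}{2(1-\theta)}.$$
On this event,
$$nZ\le\mathbb E[G]\le cF+\frac{\kappa_0'}{\theta}\hat V+\frac{Ax}{2\theta(1-\theta)}.$$
Inequality (12) follows from (3). □

### 4.3 An exponential inequality based on label flips

The next proof modifies Fromont's use of Jensen's inequality. The ghost sample is allowed to depend on the original sample.

**Proposition 2.** *For any weights, any $\alpha\in[1/2,1]$ and any $x>0$, with probability at least $1-e^{-x}$,*
$$\sup_{t\in S}\big\{L(s)+l_\alpha(s,t)-\gamma_n(t)\big\}\le\frac\alpha{\omega_n}\hat B+\frac{1-\alpha}{4\sqrt n}+(1+2\alpha)\sqrt{\frac x{2n}}.$$

**Proof:** Let $(\xi_i,\xi_i')$ be i.i.d. pairs, independent of the weights, with both marginals equal to $P$. Set $\xi_i^*=\xi_i'$ if $W_{n,i}<1$, and $\xi_i^*=\xi_i$ otherwise. Given the weights, $\xi^*$ is an i.i.d. sample from $P$. Moreover,
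$$\mathbb E\big[(1-W_{n,i})f(\xi_i^*)\mid\xi,\xi'\big]=\omega_n\big(f(\xi_i')-f(\xi_i)\big).$$
Put $g_t=f_t-f_s$. The terms involving $f_s$ below are centered and do not depend on $t$. Jensen's inequality therefore gives
$$\mathbb E\Big[\sup_{t\in S}\frac1n\sum_i\big(g_t(\xi_i')-g_t(\xi_i)\big)\Big]\le\frac{\mathbb E[\hat B]}{\omega_n}.\tag{14}$$

We now choose the coupling. Let $\theta=(1-\alpha)/\alpha\in[0,1]$. Given $\xi_i=(x,y)$, set $\xi_i'=(x,1-y)$ with probability
$$r(x,y)=\begin{cases}\theta&\text{if }y\ne s(x),\\ \min\{\theta,\ \eta(x)/(1-\eta(x))\}&\text{if }y=s(x).\end{cases}$$
At the point $x$, these flips bring mass $\theta\eta\le1-\eta$ to the label $s(x)$. They bring mass $\min\{\theta(1-\eta),\eta\}\le\eta$ to the other label. Subtracting these masses from $P$ leaves a nonnegative measure $Q$, of total mass $1-Pr$.

When no flip occurs, draw $\xi_i'$ from $\bar Q=Q/(1-Pr)$. If $Q=0$, this case has probability zero and we set $\bar Q=0$. Then $\xi_i'$ has law $P$. Since $\alpha(1+\theta)=1$,
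$$\alpha\,Qg_t=\alpha\,\mathbb E\Big[\big(1-2\eta-\theta\eta+\min\{\theta(1-\eta),\eta\}\big)(X)\,\mathbb I_{t(X)\ne s(X)}\Big]=l_\alpha(s,t).$$
In particular, $0\le\bar Qg_t\le1$.

A flip changes the sign of $g_t$. Furthermore, $\alpha(1+r)=1$ where $y\ne s(x)$, while $\alpha(1+r)\le1$ and $g_t\ge0$ elsewhere. Hence
$$\begin{aligned}\alpha\,\mathbb E[g_t(\xi_i')-g_t(\xi_i)\mid\xi]&=-\alpha(1+r(\xi_i))g_t(\xi_i)+\alpha(1-r(\xi_i))\bar Qg_t\\&\ge-g_t(\xi_i)+\alpha(1-r(\xi_i))\bar Qg_t.\end{aligned}$$
The average of the right side over $i$ is at least
$$l_\alpha(s,t)-P_ng_t-\alpha(P_nr-Pr)_+.$$
As $r$ takes values in $[0,\theta]$, we have $\mathbb E[(P_nr-Pr)_+]\le\theta/(4\sqrt n)$.

By Jensen's inequality, (14) and $\mathbb E[\gamma_n(s)]=L(s)$, the variable
$$\sup_{t\in S}\{L(s)+l_\alpha(s,t)-\gamma_n(t)\}-\alpha\hat B/\omega_n$$
has mean at most $(1-\alpha)/(4\sqrt n)$. Since $\mathbb E[|W_{n,1}-1|]=2\omega_n$, changing one observation changes it by at most $(1+2\alpha)/n$. McDiarmid's inequality finishes the proof. □

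## 5 Proofs of Theorems 1 and 2

The passage from exponential inequalities to risk bounds follows Bartlett et al. (2002) and Fromont (2007).

### 5.1 Proof of Theorem 1

Take $\kappa$ from Proposition 1, and define
$$R_1=\sup_m\Big(\sup_{t\in S_m}(L(t)-\gamma_n(t))-Z_m-\sqrt{\frac{x_m}{2n}}\Big)_+,$$
$$R_2=\sup_m\Big(Z_m-c\hat B_m-\kappa\frac{\hat V_m+x_m}n-\frac{c\sigma}{\sqrt n}\Big)_+.$$
Apply McDiarmid's inequality and (12) with $x=x_m+z$, and sum over $m$. For $z>0$, this gives
$$\mathbb P\big[R_1>\sqrt{z/(2n)}\big]\le\Sigma e^{-z},\qquad\mathbb P[R_2>\kappa z/n]\le\Sigma e^{-z}.$$
Hence $\mathbb E[R_1]\le(\Sigma/2)\sqrt{\pi/(2n)}$ and $\mathbb E[R_2]\le\kappa\Sigma/n$.

By (5) and (2), for every $m$ and every $t\in S_m$,
$$\begin{aligned}L(\tilde s)&\le\gamma_n(\tilde s)+\mathrm{pen}(\hat m)+R_1+R_2+c\sigma/\sqrt n\\&\le\gamma_n(t)+\mathrm{pen}(m)+\rho_n+R_1+R_2+c\sigma/\sqrt n.\end{aligned}$$
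Take expectations, subtract $L(s)$, and minimize over $t$ and $m$.

For Efron's bootstrap, $\mathbb E[U^2]=\mathbb E[U^3]=1$, so $c^*=1$ by Lemma 1. □

### 5.2 Proof of Theorem 2

Let
$$R=\sup_m\sup_{t\in S_m}\Big(L(s)+l_\alpha(s,t)-\gamma_n(t)-\mathrm{pen}(m)-\frac{1-\alpha}{4\sqrt n}\Big)_+.$$
Proposition 2 and the same summation give $\mathbb E[R]\le(1+2\alpha)(\Sigma/2)\sqrt{\pi/(2n)}$. By (2), for every $m$ and every $t\in S_m$,
$$l_\alpha(s,\tilde s)\le\gamma_n(t)-L(s)+\mathrm{pen}(m)+\rho_n+\frac{1-\alpha}{4\sqrt n}+R.$$
Taking expectations and minimizing proves the theorem. □

## 6 Conclusion

For Efron's bootstrap, three multipliers mark the limits of global penalization as $n$ grows. Without a dimension term, $e$ is needed for leading constant one, and $e/2$ is needed for any oracle inequality at all. With a term of order $\hat V_m/n$, the threshold for leading constant one drops to 1, the value proposed by Fromont.

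Three questions remain. First, the constant $\kappa$ produced by our proof is far too large for direct use, so Theorem 1 does not give a numerical calibration. The constants of Theorem 2, in contrast, are explicit. Second, we do not know whether Theorem 1 holds at $c=c^*$. Third, the penalties studied here are global, and our bounds do not give fast rates under margin conditions. A localized version of Theorem 4 might lead to exact constants in that setting as well.

## Appendix: Proofs of Lemmas 1 and 4

Write $\psi(z)=z^2\chi(z)$, where $\chi(z)=\int_0^1(1-u)e^{uz}du$. The function $\chi$ is positive, increasing and convex, and $\chi(0)=1/2$.

### Proof of Lemma 1

Divide the inequality in (4) by $\lambda^2$ and let $\lambda\uparrow0$. Since $U\ge-1$, dominated convergence gives $c^2\sigma^2\ge1$. Thus $c^*\ge1/\sigma$.

Let $p=\mathbb P[U>0]\in(0,1)$, $\theta=\max(1/2,\sqrt p)<1$ and $c=\theta/\mathbb E[U_+]$. By Jensen's inequality,
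$$\mathbb E[\psi(c\lambda U)]\ge p\,\psi(\theta\lambda/p)+(1-p)\,\psi\big(-\theta\lambda/(1-p)\big).$$
For $\lambda\ge0$, the first term equals $(\theta^2/p)\lambda^2\chi(\theta\lambda/p)$, which is at least $\psi(\lambda)$. For $\lambda<0$, use $\psi(-z)\ge\psi(z)$ for $z<0$, and then convexity. The sum is at least $\psi(2\theta\lambda)\ge\psi(\lambda)$. Hence $c^*\le c<1/\mathbb E[U_+]$.

Put $\tilde U=U/\sigma$. If $\mathbb E[\tilde U^3]=1$, apply Jensen's inequality under the probability with density $\tilde U^2$:
$$\mathbb E[\psi(\lambda\tilde U)]=\lambda^2\,\mathbb E[\tilde U^2\chi(\lambda\tilde U)]\ge\lambda^2\chi(\lambda)=\psi(\lambda).$$
So $c^*=1/\sigma$.

Conversely, suppose that $c^*=1/\sigma$ and that the Laplace transform is finite near zero. Letting $c\downarrow c^*$ gives, for small $\lambda$ of either sign,
$$0\le\mathbb E[\psi(\lambda\tilde U)]-\psi(\lambda)=\frac{\lambda^3}6\big(\mathbb E[\tilde U^3]-1\big)+O(\lambda^4).$$
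This forces $\mathbb E[\tilde U^3]=1$. □

### Proof of Lemma 4

For $r>0$, let $U^{(r)}=U$ on $\{U\le r\}$, and $U^{(r)}=\mathbb E[U\mid U>r]$ on $\{U>r\}$. These variables are bounded. They are conditional expectations of $U$ along an increasing filtration, and they converge to $U$ as $r\to\infty$. Put
$$g_r(\lambda)=\mathbb E[\psi(c_1\lambda U^{(r)})],\qquad h_p(\lambda)=p^{-1}\mathbb E[\psi(\lambda(\delta-p))].$$
All the variables are centered, so it suffices to find $r$ such that $h_p\le g_r$ on $\mathbb R$ for all small $p$. By Jensen's inequality and Fatou's lemma, $g_r(\lambda)$ increases to $\mathbb E[\psi(c_1\lambda U)]$, and the variance of $U^{(r)}$ increases to $\sigma^2$. Fix $c_0\in(c^*,c_1)$.

*Large values of $|\lambda|$.* Letting $\lambda\to\infty$ in (4) shows that the essential supremum of $c_0U$ is at least 1. So there are $r_0>0$ and $p_0\in(0,1)$ such that
$$\mathbb P[c_1U^{(r_0)}>1]>0,\qquad\mathbb P[c_1U^{(r_0)}<-p_0]>0.$$
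Let $p\le p_0$. For $\lambda\ge0$ we have $h_p(\lambda)\le e^\lambda$. For $\lambda\le0$ we have
$$h_p(\lambda)\le p^{-1}(e^{p|\lambda|}-1)\le p_0^{-1}e^{p_0|\lambda|}.$$
The function $g_{r_0}$ grows faster than these bounds in both directions. Hence there is $R$ such that $h_p(\lambda)\le g_r(\lambda)$ whenever $|\lambda|\ge R$, $p\le p_0$ and $r\ge r_0$.

*The interval $[-R,R]$.* Extend $g_r(\lambda)/\lambda^2$ to $\lambda=0$ by continuity. These continuous functions increase with $r$. Their limit is at least $(c_1/c_0)\chi(\lambda)$ for $\lambda\ne0$, and it equals $c_1^2\sigma^2/2>\chi(0)$ at zero. By compactness, there is $r\ge r_0$ such that $g_r(\lambda)/\lambda^2-\chi(\lambda)$ has a positive minimum on $[-R,R]$. Finally,
$$h_p(\lambda)/\lambda^2=(1-p)^2\chi((1-p)\lambda)+p(1-p)\chi(-p\lambda)$$
tends to $\chi(\lambda)$ uniformly on $[-R,R]$ as $p\to0$. The variable $U'=U^{(r)}$ has the required property. □
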